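\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title[Finite-time stabilization by nonlocal boundary conditions]{Finite-time stabilization of linear and semilinear heat equations by stationary nonlocal boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain, $\Gamma$ a nonempty open part of its boundary, and $T>0$. We construct a linear, time-independent relation between the Dirichlet and Neumann data on $\Gamma$ under which the heat equation, with zero Dirichlet data elsewhere, is well posed in $L^2(\Omega)$ and all its solutions vanish from time $T$ on. The law has no memory and uses no interior measurement. For $d=2,3$ and a smooth autonomous nonlinearity vanishing to second order at zero, we also construct a smooth stationary boundary law, depending on the interior state, under which the semilinear equation is smoothly conjugate, near the origin of $H^2$, to a nilpotent translation semigroup. Its small solutions therefore vanish at time $T$. Both statements are false for $d=1$.
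\end{abstract}

\maketitle

\section{Introduction of the problem}

Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We consider the equation
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-\Delta y-cy=f(t,x,y), & t>0,\ x\in\Omega,\\[2pt]
y=u, & t>0,\ x\in\partial\Omega,\\[2pt]
y(0,x)=y_o(x), & x\in\Omega.
\end{array}\right.
\end{equation}
Here $c\in\R$, $f(t,x,0)=0$, and the control $u$ is supported in $\overline\Gamma$.

For $\Omega=(0,\pi)$, Munteanu \cite{Mu} posed stabilization as the problem of designing a stationary nonlocal boundary condition. With a particular nonlocal condition prescribed, he constructed for each $\rho>0$ a second one that gives the decay rate $\rho$, and he noted that the dimension of the controller grows with $\rho$. We ask about the end point of this scale: can a single stationary boundary condition give all rates at once, or even
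\begin{equation}\label{ext}
y(t)=0,\qquad \forall t\ge T\,?
\end{equation}

There are reasons to expect a negative answer. In finite dimension, no linear or smooth stationary feedback achieves \eqref{ext}. The usual nonlocal boundary conditions generate analytic semigroups \cite{AKK1,AKK2}, which are injective. Accordingly, the known finite-time stabilizers of the heat equation depend on time, as in Coron and Nguyen \cite{CN} for $d=1$ and Xiang \cite{Xi} for internal controls in any dimension, or are singular at the origin, as in \cite{PCR}. The stationary linear laws of \cite{Mu,Xi,HL,XXZ} give a prescribed finite rate. All these laws use the state inside the domain.

We show that the answer is positive when $d\ge2$. Write $\gamma y=y|_{\partial\Omega}$, and let $\mathcal N$ be the Dirichlet-to-Neumann map of the Laplacian. Theorem \ref{t1} provides a compact linear operator $\Theta$, which reads and acts only on $\overline\Gamma$, such that
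\begin{equation}\label{lin}
\left\{\begin{array}{ll}
y_t-\Delta y-cy=0, & t>0,\ x\in\Omega,\\[2pt]
\gamma y=\Theta\,(\partial_\nu y-\mathcal N\gamma y), & t>0,\\[2pt]
y(0,x)=y_o(x), & x\in\Omega,
\end{array}\right.
\end{equation}
is well posed in $L^2(\Omega)$ and satisfies \eqref{ext}, for every $y_o$ and every $c$. This is a nonlocal Robin condition, that is, a \emph{static linear output feedback}. The semigroup is compact and differentiable for $t>0$. For $c=0$ and $T\le1$ its norm is at most $e^{C/T}$, which is the order of the cost of open-loop null controls.

We then turn to the semilinear equation. If $f$ is globally Lipschitz in $y$ and $|f|\le C|y|^m$ with $m>1$, the same linear condition makes small solutions decay faster than every exponential (Theorem \ref{t2}). If $d\in\{2,3\}$ and $f=f(x,y)=O(y^2)$ is smooth, a smooth nonlinear condition $\gamma y=\mathcal K(\Delta y)$ gives \eqref{ext} for small data in a Sobolev norm, and it linearizes the equation exactly near the origin (Theorem \ref{t3}). On an interval, by contrast, no well-posed linear boundary condition allows even one nonzero solution of the linear equation to decay faster than every exponential (Theorem \ref{t4}).

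The method rests on the following observation. When $d\ge2$, there are infinitely many harmonic functions concentrated in thin layers along $\Gamma$. Their amplitudes can be set and read from $\Gamma$ with almost no effect on the rest of the solution, so they can serve as the memory of a dynamic controller. We build such a controller from null controllability, and we move its coordinates into these layers one at a time. Each move creates a small error, which we cancel exactly by adding new coordinates to the controller. In the limit, no coordinate is left outside $L^2(\Omega)$.

Several ingredients are classical. The form of the condition in \eqref{lin} comes from the extension theory of Vishik \cite{Vi} and Grubb \cite{Gr}. An infinite deficiency index was used to prescribe spectra of self-adjoint extensions in \cite{Ge,ABN}. Lemma \ref{real} is a version of the shift realization of systems theory \cite{Fu}. Looking for an isomorphism that intertwines the closed loop with a target system is the point of view of Fredholm backstepping \cite{CL,HL}.

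\section{Stabilization of the equation \eqref{lin}}

In this section $d\ge2$. All Hilbert spaces are real and separable. We set $X=L^2(\Omega)$, with norm $\|\cdot\|$ and scalar product $\la\cdot,\cdot\ra$, and we write $(a\otimes b)x=\la x,b\ra a$. The Dirichlet Laplacian is $\Delta_D$. We assume, without loss of generality, that $T\le1$. Put
$$\mathcal D=\{\varphi\in H^2\cap H^1_0(\Omega):\ \partial_\nu\varphi=0\text{ on }\Gamma\},\qquad \mathcal H=(\Delta\mathcal D)^\perp\subset X.$$
The elements of $\mathcal H$ are harmonic. By Green's formula, $\mathcal H$ contains the harmonic extensions of all functions in $C_c^\infty(\Gamma)$. Hence $\dim\mathcal H=\infty$. This is the only use of $d\ge 2$.

For continuous $X$-valued functions $y,g$ on an interval, we write $\mathcal Py=g$ if
$$\frac{d}{dt}\la y,\varphi\ra=\la y,\Delta\varphi\ra+\la g,\varphi\ra,\qquad\forall\varphi\in\mathcal D.$$
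We call $y$ a \emph{trajectory} if $\mathcal Py=0$. Translates, superpositions and continuous concatenations of trajectories are trajectories. So is a locally bounded pointwise limit of trajectories, provided it is continuous.

Push a compact piece of $\Gamma$ outwards to obtain a smooth bounded domain $\widetilde\Omega\supset\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$, and fix a ball $\omega\Subset\widetilde\Omega\setminus\overline\Omega$. We use the null controllability theorem of \cite{LR,FI}, with the cost estimate of \cite{FZ}: for $0<\tau\le1$ there is a linear map $x\mapsto v$ from $L^2(\widetilde\Omega)$ to $L^2((0,\tau)\times\omega)$, of norm at most $e^{C/\tau}$, such that the Dirichlet solution in $\widetilde\Omega$ of $\tilde y_t-\Delta\tilde y=1_\omega v$, $\tilde y(0)=x$, vanishes at time $\tau$.

\begin{lemma}\label{null}
For $0<\tau\le1$ there are operators $\Pi_\tau(t)\in\mathcal L(X)$, $t\ge0$, of norm at most $e^{C/\tau}$, such that $\Pi_\tau(0)=I$, $\Pi_\tau(t)=0$ for $t\ge\tau$, and each $\Pi_\tau(\cdot)x$ is a trajectory. For $t>0$ they are compact and norm continuous in $t$. Moreover,
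\begin{equation}\label{conv}
\mathcal P(\Pi_\tau*g)=g\quad\text{for } g\in C_c^\infty(\R;X),\qquad (\Pi_\tau*g)(t):=\int_0^\tau\Pi_\tau(s)g(t-s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Extend $x$ by zero to $\widetilde\Omega$, and let $\Pi_\tau(t)x=\tilde y(t)|_\Omega$, continued by zero after $\tau$. Since $\tilde y=0$ on $\partial\Omega\setminus\Gamma$, Green's formula shows that this is a trajectory. For $\eps>0$, the map $x\mapsto\tilde y$ is bounded into $C([\eps,\tau];H^1)\cap H^1(\eps,\tau;L^2)$, which gives compactness and norm continuity. To get \eqref{conv}, integrate the derivative of $s\mapsto\la\Pi_\tau(s)g(t-s),\varphi\ra$ over $(0,\tau)$.
\end{proof}

We now choose the memory modes. Fix a function $\chi\ge0$ of Gevrey order $2$, supported in $(-1,-\frac12)$, with integral $1$. Set $\delta_n=n^{-2}$ and $\chi_n(t)=\delta_n^{-1}\chi(t/\delta_n)$. An orthonormal sequence tends weakly to zero. Hence, by compactness and dominated convergence, there is an orthonormal sequence $(h_n)_{n\ge1}$ in $\mathcal H$ with $\int_0^\infty\|\Pi_{\delta_n/2}(s)h_n\|\,ds\le\delta_n/n$. Define
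$$p_n=\chi_nh_n-\Pi_{\delta_n/2}*(\chi_n'h_n).$$
By \eqref{conv}, $p_n$ is a trajectory on $\R$. It is of Gevrey order $2$, it is supported in $[-\delta_n,0]$, and
\begin{equation}\label{pulse}
\|p_n(t)-\chi_n(t)h_n\|\le\frac{C}{n\delta_n},\qquad \|p_n(t)\|\le\frac C{\delta_n},\qquad\|p_n'(t)\|\le\frac{C}{\delta_n^2}.
\end{equation}

Next we need a boundary condition under which $h_n$ hardly moves during the time $\delta_n$. Consider the quadratic form
$$\mathfrak b\Big[v+\sum_nc_nh_n\Big]=\|\nabla v\|^2+\sum_n nc_n^2,\qquad v\in H_0^1(\Omega),\quad\sum_n nc_n^2<\infty.$$
It is well defined, because $H^1_0(\Omega)$ contains no nonzero harmonic function. Its domain is a Hilbert space, densely and compactly embedded in $X$. Let $B$ be the associated positive self-adjoint operator, with eigenvalues $\lambda_j>0$ and an orthonormal basis of eigenfunctions $\phi_j$. For $\varphi\in\mathcal D$ and $h=\sum c_nh_n$ we have $\mathfrak b(\varphi,v+h)=\la-\Delta\varphi,v+h\ra$. Thus $B=-\Delta$ on $\mathcal D$, and each $e^{-tB}x$ is a trajectory. Also,
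\begin{equation}\label{slow}
\sum_j\lambda_j\la h_n,\phi_j\ra^2=n,\qquad\text{whence}\qquad\|(e^{-sB}-I)h_n\|^2\le ns.
\end{equation}

A family $k(t)\in\mathcal L(X)$, $t\ge0$, is called a \emph{$\tau$-kernel} if $k(\cdot)x$ and $k(\cdot)^*x$ are trajectories for every $x$, if $k(t)=0$ for $t\ge\tau$, and if for $t>0$ it is a smooth function with values in the compact operators, satisfying $\|k^{(i)}(t)\|\le M^{i+1}(i!)^2t^{-i}$ for some $M$ and all $i\ge0$.

\begin{lemma}\label{ker}
For $0<\tau\le1$ there is a $\tau$-kernel $k_\tau(t)=e^{-tB}+r_\tau(t)$, where $r_\tau$ vanishes near $t=0$, all derivatives of $r_\tau$ are bounded, and $\|r_\tau'(t)\|\le e^{C/\tau}$ with $C=C(\Omega,\Gamma)$.
\end{lemma}

\begin{proof}
By rescaling a fixed cut-off of Gevrey order $2$, choose $\theta$ equal to $1$ for $t\le\tau/4$ and to $0$ for $t\ge\tau/2$. Put $\Pi=\Pi_{\tau/4}$, $g=\theta'e^{-tB}$, $g_1=\theta''e^{-tB}$, and
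$$w=\Pi*g+g*\Pi^*-\Pi*g_1*\Pi^*.$$
The function $w$ is of Gevrey order $2$, is supported in $[\tau/4,\tau]$, and takes compact self-adjoint values. Applying $\mathcal P$ to each orbit, we have $\mathcal P(\theta e^{-tB})=g$ and $\mathcal Pg=g_1$. So \eqref{conv} gives
$$\mathcal Pw=g+g_1*\Pi^*-g_1*\Pi^*=g.$$
Hence the orbits of the self-adjoint family $k_\tau=\theta e^{-tB}-w$ are trajectories. The bounds follow from Lemma \ref{null} and $\|B^ie^{-tB}\|\le i!\,t^{-i}$.
\end{proof}

We describe dynamic output feedbacks in the following way. A \emph{model} is a quadruple $(Z,U,J,K)$, where $U$ is a $C_0$-semigroup on a Hilbert space $Z$ and $J,K\in\mathcal L(Z,X)$, such that
\begin{itemize}
\item[(M1)] $JU(\cdot)z$ and $KU(\cdot)^*z$ are trajectories for every $z\in Z$;
\item[(M2)] $\displaystyle\sup_{0\le s\le\delta_n}\big(\|(U(s)^*-I)J^*h_n\|+\|(U(s)-I)K^*h_n\|\big)\to0$ as $n\to\infty$.
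\end{itemize}
Its \emph{product} is $JK^*$. The dual $(Z,U^*,K,J)$ is a model with the adjoint product. A finite direct sum of models, with $J(z_1,z_2)=J_1z_1+J_2z_2$ and likewise for $K$, is a model whose product is the sum of the products. Our aim is to reach the product $I$ with $J$ invertible.

We call $U$ \emph{$\tau$-regular} if it is a contraction semigroup, compact and differentiable for $t>0$, with $U(\tau)=0$. This property passes to adjoints and to finite direct sums. For $0<\sigma\le1$ put
$$m_j(t)=\min\big\{\lambda_j^{-1}e^{\lambda_jt/2},\ \sigma e^{t/\sigma},\ 1\big\},\qquad [y]_\sigma^2=\sum_j\int_0^1m_j(t)\la y'(t),\phi_j\ra^2dt.$$

\begin{lemma}\label{real}
Let $k$ be a $\tau$-kernel, $\tau\le1$. Suppose that, for some $\sigma\in(0,1]$ and $\beta>0$,
\begin{equation}\label{hyp}
[k(\cdot)x]_\sigma\le\beta\|x\|\quad\forall x\in X,\qquad\quad \sup_{0\le s\le\delta_n}[k(\cdot+s)h_n-k(\cdot)h_n]_\sigma\to0.
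\end{equation}
Then there is a model with product $k(0)$, with $U$ $\tau$-regular and $\|J\|,\|K\|\le2\sqrt\beta$.
\end{lemma}

\begin{proof}
The set $\mathcal C=\{(i!)^{-4}k^{(i)}(t):\ i\ge1,\ t\ge1/i\}$ consists of compact operators. It is relatively compact in norm, since $M^{i+1}i^i/(i!)^2\to0$. Choose finite-rank orthogonal projections $0=P_0\le P_1\le\dots$, tending strongly to $I$, with $\|(I-P_m)L\|\le4^{-m}$ for $L\in\mathcal C$ and $m\ge1$. Then $\Lambda=\sum_{m\ge1}2^m(P_m-P_{m-1})$ has a compact inverse, and $\Lambda\mathcal C$ is bounded.

Let $Z$ be the space of trajectories on $[0,\infty)$ that are smooth for $t>0$, vanish for $t\ge\tau$, and satisfy
\begin{equation}\label{norm}
\|y\|_Z^2:=[y]_\sigma^2+\eps\sum_{i\ge1}(i!)^{-9}\int_{1/i}^\infty e^{it}\|\Lambda^{1-1/i}y^{(i)}(t)\|^2dt<\infty.
\end{equation}
We fix $\eps>0$ so small that $Rx:=k(\cdot)x$ satisfies $\|Rx\|_Z\le2\beta\|x\|$. Since $\int_0^1dt/m_j\le4$, we have $\|y(t)\|\le2\|y\|_Z$ for all $t\ge 0$. It follows that $Z$ is a Hilbert space.

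Let $U(s)y=y(\cdot+s)$. All weights in \eqref{norm} are nondecreasing in $t$, so $U(s)$ is a contraction. Strong continuity follows from the continuity of translations in $L^2$, applied for each $j$ and each $i$, and from dominated convergence in the two sums.

Fix $s>0$ and an integer $q\ge1/s$. The terms with $i>q$ in $\|U(s)y\|_Z^2$ add up to at most $e^{-qs}\|y\|_Z^2$. The remaining terms are controlled by the norm of $y$ in $H^q(s,1;D(\Lambda^{1-1/q}))$. The space $Z$ maps boundedly into $H^{q+1}(s,1;D(\Lambda^{1-1/(q+1)}))$, which embeds compactly in the former space. Letting $q\to\infty$, we see that $U(s)$ is compact. Furthermore, the $i$-th term of \eqref{norm} for $y'(\cdot+s)$ is at most $(i+1)^9e^{-is}$ times the $(i+1)$-th term for $y$, and $y''\in L^2(s,1;X)$. Hence $y'(\cdot+s)\in Z$ and
$$U(t+s)y-U(s)y=\int_0^tU(r)y'(\cdot+s)\,dr.$$
So $U$ is $\tau$-regular.

Set $Jy=\sqrt\beta\,y(0)$ and $K=R^*/\sqrt\beta$. The product is $k(0)$, the norm bounds hold, and $JU(\cdot)y$ is a trajectory. Since $k(\cdot)^*x$ is a trajectory for every $x$, we have
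$$U(t)R\varphi-R\varphi=\int_0^tU(r)R\Delta\varphi\,dr,\qquad\forall\varphi\in\mathcal D.$$
This says that $KU(\cdot)^*z$ is a trajectory, so (M1) holds.

It remains to prove (M2). From $1/m_j\le\lambda_j+\sigma^{-1}+1$, \eqref{slow} and the Schwarz inequality,
$$\la y(s)-y(0),h_n\ra^2\le s\,(n+\sigma^{-1}+1)\,[y]_\sigma^2.$$
As $n\delta_n\to0$, this settles the term with $J$. In $\|(U(s)-I)Rh_n\|_Z^2$, the first term of \eqref{norm} tends to zero by \eqref{hyp}. The series is at most four times the same series for $Rh_n$. That series tends to zero by dominated convergence, because each $\Lambda^{1-1/i}k^{(i)}(t)$ is compact.
\end{proof}

\begin{lemma}\label{two}
{\rm(a)} There is a model with product $I$, with $U$ $T$-regular and $\|J\|,\|K\|\le e^{C/T}$.

{\rm(b)} Let $0<\tau\le1$, $\delta_n\le\tau/2$ and $\beta>0$. Let $b$ be a trajectory on $[0,\delta_n]$ with $\|b(s)\|\le\beta$. Then there is a model with product $\int_0^{\delta_n}b(s)\otimes p_n(-s)\,ds$, with $U$ $\tau$-regular and $\|J\|,\|K\|\le C_\tau\sqrt\beta$. The constant $C_\tau$ does not depend on $n$, $b$ or $\beta$.
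\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{real} to $k_T$, with $\sigma=1$. We have $[e^{-tB}x]_1\le\|x\|$, and $[y]_1\le\sup\|y'\|$ for any $y$. So the first condition in \eqref{hyp} holds with $\beta=1+e^{C/T}$. The second follows from \eqref{slow} and the boundedness of $r_T''$.

(b) Write $\delta=\delta_n$ and $p=p_n$. Continue $b$ by $b(t)=k_{\tau/2}(t-\delta)b(\delta)$ for $t\ge\delta$. This gives a trajectory that is bounded by $C_\tau\beta$ and vanishes for $t\ge\tau$. For $t\ge0$ put
$$k(t)=\int_0^\delta b(t+s)\otimes p(-s)\,ds=\int_0^\infty b(s)\otimes p(t-s)\,ds.$$
The first expression shows that $k(\cdot)x$ is a trajectory. The second shows that $k(\cdot)^*x$ is a trajectory, and that $k$ is of Gevrey order $2$ on $[0,\infty)$ with compact values. Thus $k$ is a $\tau$-kernel. The second condition in \eqref{hyp} holds because $k''$ is bounded.

We verify the first condition with $\sigma=\delta$. By \eqref{pulse}, $\|k'(t)\|\le C_\tau\beta/\delta$, and $m_j\le e^2\delta$ on $(0,2\delta)$. So this interval contributes at most $C_\tau\beta^2\|x\|^2$ to $[k(\cdot)x]_\delta^2$. For $t\ge2\delta$, with $\xi=b(\delta)$,
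$$k(t)x=\int_0^\delta\la x,p(a-\delta)\ra\,k_{\tau/2}(t-a)\xi\,da.$$
Here $t-a\ge t/2$. Therefore, by Lemma \ref{ker},
$$\sum_j\int_{2\delta}^1m_j(t)\la k_{\tau/2}'(t-a)\xi,\phi_j\ra^2dt\le2\sum_j\la\xi,\phi_j\ra^2\int_0^\infty\lambda_je^{-\lambda_jt/2}dt+C_\tau\|\xi\|^2\le C_\tau\beta^2.$$
Since $\int\|p\|\,dt\le C$, Minkowski's inequality gives $[k(\cdot)x]_\delta\le C_\tau\beta\|x\|$. Now apply Lemma \ref{real}.
\end{proof}

The next lemma exchanges one coordinate of the controller with a memory mode, while keeping the product exactly equal to $I$. Operators into $X$ are extended by zero to additional summands.

\begin{lemma}\label{swap}
Let $(Z,U,J,K)$ be a model with product $I$. Let $\zeta,\zeta'\in Z$ satisfy $J\zeta=K\zeta'=0$ and $\la\zeta,\zeta'\ra_Z=1$. Given $\eps>0$ and $\tau\in(0,1]$, for every large $n$ there is a model $(Z\oplus Z',U\oplus U',\hat J,\hat K)$ with product $I$, such that $U'$ is $\tau$-regular and
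$$\|\hat J-J-h_n\otimes(\zeta'-J^*h_n)\|<\eps,\qquad\|\hat K-K-h_n\otimes(\zeta-K^*h_n)\|<\eps.$$
\end{lemma}

\begin{proof}
Put $e_n=\zeta'-J^*h_n$ and $f_n=\zeta-K^*h_n$. These vectors are bounded, and
\begin{equation}\label{ef}
Jf_n=Ke_n=-h_n,\qquad\la e_n,f_n\ra_Z=2.
\end{equation}
By (M2) and strong continuity, $U(s)^*e_n-e_n\to0$ and $U(s)f_n-f_n\to0$, uniformly for $s\in[0,\delta_n]$. Define the compact operators
$$E_n=\int_0^{\delta_n}p_n(-s)\otimes U(s)^*e_n\,ds,\qquad F_n=\int_0^{\delta_n}p_n(-s)\otimes U(s)f_n\,ds.$$
By \eqref{pulse},
\begin{equation}\label{EF}
\|E_n-h_n\otimes e_n\|+\|F_n-h_n\otimes f_n\|\to0.
\end{equation}
The function $E_nU(t)z=\int_0^\infty\la U(s)z,e_n\ra_Z\,p_n(t-s)\,ds$ is a trajectory, and so is $F_nU(t)^*z$. Compact perturbations of $J$ and $K$ preserve (M2). Hence $(Z,U,J+E_n,K+F_n)$ is a model. Its product is
\begin{align*}
&I+(J+\tfrac12E_n)F_n^*+E_n(K+\tfrac12F_n)^*\\
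&\qquad=I+\int_0^{\delta_n}b_n(s)\otimes p_n(-s)\,ds+\Big(\int_0^{\delta_n}a_n(s)\otimes p_n(-s)\,ds\Big)^*,
\end{align*}
where $b_n(s)=(J+\frac12E_n)U(s)f_n$ and $a_n(s)=(K+\frac12F_n)U(s)^*e_n$. These are trajectories. By \eqref{ef} and \eqref{EF}, both equal $-h_n+h_n+o(1)=o(1)$, uniformly on $[0,\delta_n]$.

Add the model given by Lemma \ref{two}(b) for $-b_n$, and the dual of the model given for $-a_n$. The sum has product $I$. The norms of the added operators tend to zero, so the two inequalities follow from \eqref{EF}.
\end{proof}

We recall the trace theory of \cite{Vi,Gr}. The Dirichlet map (harmonic extension) $D:H^{-1/2}(\partial\Omega)\to X$ is an isomorphism onto the space of harmonic $L^2$ functions. Its inverse is $\gamma$, and $D^*=\partial_\nu\Delta_D^{-1}$. If $y$ and $\Delta y$ belong to $X$, then
\begin{equation}\label{trace}
y=\Delta_D^{-1}\Delta y+D\gamma y,\qquad\partial_\nu y-\mathcal N\gamma y=D^*\Delta y\in H^{1/2}(\partial\Omega).
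\end{equation}

\begin{theorem}\label{t1}
Let $d\ge2$ and $T>0$. There is a compact linear operator $\Theta:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ with the following properties.
\begin{itemize}
\item[(i)] $\Theta\psi$ is supported in $\overline\Gamma$, and $\Theta\psi=0$ whenever $\psi=0$ on $\Gamma$.
\item[(ii)] For every $c\in\R$ and $y_o\in L^2(\Omega)$, equation \eqref{lin} has a unique solution in $C([0,\infty);L^2)\cap C^1((0,\infty);L^2)$. It is $y(t)=e^{ct}S(t)y_o$, where $S$ is a $C_0$-semigroup, compact and differentiable for $t>0$.
\item[(iii)] $S(t)=0$ for $t\ge T$. If $T\le1$, then $\|S(t)\|\le e^{C/T}$ for all $t\ge0$, with $C=C(\Omega,\Gamma)$.
\end{itemize}
\end{theorem}

\begin{remark}
One boundary condition serves for all values of $c$. The boundary values of the solutions are obtained in $H^{-1/2}(\partial\Omega)$, and we claim no further regularity for them.
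\end{remark}

\begin{proof}
\emph{Step 1: the induction.} Take the model of Lemma \ref{two}(a), and let $Z_0=\ker J$. Transport the model by the isomorphism $z\mapsto(Jz,z-K^*Jz)$ onto $\mathcal Z_0=X\oplus Z_0$. The inverse of this isomorphism is $(x,z)\mapsto K^*x+z$. We obtain a model $(\mathcal Z_0,U_0,P,P)$, where $P$ denotes the orthogonal projection onto $X$. The semigroup $U_0$ is compact and differentiable for $t>0$, vanishes at $T$, and is bounded by $e^{C/T}$. If $Z_0=\{0\}$, put $S=U_0$ and go to Step 3.

We construct spaces $\mathcal Z_l=X\oplus Z_0\oplus\dots\oplus Z_l$, semigroups $U_l$ on $Z_l$ that are $(T/l)$-regular for $l\ge1$, and automorphisms $V_l$ of $\mathcal Z_l$, such that
$$(\mathcal Z_l,\ U_0\oplus\dots\oplus U_l,\ J_l,\ K_l),\qquad J_l=PV_l,\quad K_l=P(V_l^*)^{-1},$$
is a model. Its product is then $I$. We start with $V_0=I$, and we extend each $V_l$ by the identity on later summands. Fix an orthonormal basis of each $Z_i$ when that space appears. At step $l$, select a vector $\xi_l$ from the bases of $Z_0,\dots,Z_l$, following a diagonal enumeration in which every basis vector is selected infinitely often.

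Apply Lemma \ref{swap} with $\zeta=V_l^{-1}\xi_l$, $\zeta'=V_l^*\xi_l$, $\tau=T/(l+1)$, and an index $n=n_l$ larger than all those used before. It yields $Z_{l+1}$, $U_{l+1}$, $J_{l+1}$ and $K_{l+1}$. Let
$$\Sigma_l=I-(h_{n_l}-\xi_l)\otimes(h_{n_l}-\xi_l)$$
be the reflection that exchanges $h_{n_l}$ and $\xi_l$. The inequalities of the lemma say that $J_{l+1}$ and $K_{l+1}$ are within $\eps$ of $P\Sigma_lV_l$ and $P\Sigma_l(V_l^*)^{-1}$, respectively. Define
$$V_{l+1}=J_{l+1}+(I-P)\Sigma_lV_l\,(I-K_{l+1}^*J_{l+1}).$$
If $J_{l+1}$ and $K_{l+1}$ are replaced by these two operators, the right-hand side equals $\Sigma_lV_l$. So we can choose $\eps$ in advance in such a way that
\begin{equation}\label{close}
\|V_{l+1}-\Sigma_lV_l\|\le2^{-l-2}.
\end{equation}
Put $W_0=I$, $W_{l+1}=\Sigma_lW_l$ and $G_l=W_l^{-1}V_l$. The $W_l$ are unitary, so \eqref{close} gives $\|G_{l+1}-G_l\|\le2^{-l-2}$ and $\|G_{l+1}-I\|\le\frac12$. Thus $V_{l+1}$ is invertible. Clearly $PV_{l+1}=J_{l+1}$. Since $J_{l+1}K_{l+1}^*=I$, we also have $V_{l+1}K_{l+1}^*x=x$ for $x\in X$, that is, $K_{l+1}=P(V_{l+1}^*)^{-1}$. This completes the induction.

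\emph{Step 2: the limit.} Let $\mathcal Z=X\oplus\bigoplus_{i\ge0}Z_i$ and $U=\bigoplus_{i\ge0}U_i$. Then $U$ is a $C_0$-semigroup with $U(T)=0$. For each $t>0$ only finitely many $U_i(t)$ are nonzero, so $U$ is compact and differentiable for $t>0$. The operators $G_l$ converge in norm to some $G$ with $\|G-I\|\le\frac12$.

We claim that $W_l$ converges strongly to a unitary operator $W$ from $\mathcal Z$ \emph{onto $X$}. Vectors of $X$ orthogonal to all $h_{n_l}$ never move. A basis vector $\xi$ of some $Z_i$ is sent to $h_{n_l}$ at the first step $l$ with $\xi_l=\xi$, and it stays there. The vector $h_{n_l}$ is sent to $\xi_l$ at step $l$, then to $h_{n_{l'}}$ at the next step $l'$ with $\xi_{l'}=\xi_l$, and it stays there. Every $h_{n_l}$ is the final position of exactly one of these vectors. This proves the claim.

Consequently $J_l\to J:=WG$ and $K_l\to K:=W(G^*)^{-1}$ strongly. The operator $J:\mathcal Z\to X$ is invertible, with $J^{-1}=K^*$, and (M1) passes to the limit. Set
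$$S(t)=JU(t)J^{-1},\qquad\text{so that}\qquad S(t)^*=KU(t)^*K^{-1}.$$
This semigroup is compact and differentiable for $t>0$, and it satisfies (iii) because $\|J\|\,\|J^{-1}\|\le3$. All orbits of $S$ and of $S^*$ are trajectories.

\emph{Step 3: the boundary condition.} Let $\mathbb A$ be the generator of $S$. Since the orbits of $S$ are trajectories, $S(t)^*\varphi-\varphi=\int_0^tS(s)^*\Delta\varphi\,ds$ for $\varphi\in\mathcal D$. The same identity holds with $S$ in place of $S^*$. Hence both $\mathbb A$ and $\mathbb A^*$ extend $\Delta|_{\mathcal D}$. In particular, $\mathbb Ay=\Delta y$ in distributions for $y\in D(\mathbb A)$.

The operator $\mathbb A^{-1}=-\int_0^TS(t)\,dt$ is compact, and so is $L=\mathbb A^{-1}-\Delta_D^{-1}$. Both $L$ and $L^*$ vanish on $\Delta\mathcal D$. Thus $L=P_{\mathcal H}LP_{\mathcal H}$, where $P_{\mathcal H}$ is the orthogonal projection onto $\mathcal H$. Define
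$$\Theta=(\gamma P_{\mathcal H})\,L\,(\gamma P_{\mathcal H})^*.$$
Since $D\gamma P_{\mathcal H}=P_{\mathcal H}$, we get $L=D\Theta D^*$. A function $y$ with $y,\Delta y\in X$ belongs to $D(\mathbb A)$ if and only if $y=\Delta_D^{-1}\Delta y+L\Delta y$. By \eqref{trace}, this is the boundary condition in \eqref{lin}. Statement (ii) follows.

Finally, if $\psi\in H^{1/2}(\partial\Omega)$ vanishes on $\Gamma$, then $\psi=\partial_\nu\varphi=D^*\Delta\varphi$ for some $\varphi\in\mathcal D$. Hence $(\gamma P_{\mathcal H})^*\psi=P_{\mathcal H}\Delta\varphi=0$, and so $\Theta\psi=\Theta^*\psi=0$. This gives (i).
\end{proof}

\section{Stabilization of the semilinear equation \eqref{eq}}

We first keep the linear boundary condition of Theorem \ref{t1}.

\begin{theorem}\label{t2}
Let $d\ge2$ and $c\in\R$. Let $f$ be measurable and Lipschitz in $y$, uniformly in $(t,x)$, with $|f(t,x,y)|\le C|y|^m$ for some $m>1$. There is $\delta>0$ such that, if $\|y_o\|\le\delta$, the unique mild solution of \eqref{eq} with the boundary condition of \eqref{lin} satisfies, for every $\rho>0$,
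$$\|y(t)\|\le C_\rho e^{-\rho t}\|y_o\|,\qquad\forall t\ge0.$$
\end{theorem}

\begin{proof}
Since also $|f|\le C|y|$, we may assume $m\le2$. Global existence and uniqueness follow from the Lipschitz condition, and Gronwall's lemma gives $\|y(s+t)\|\le C\|y(s)\|$ for $0\le t\le T$. Let $\eps=\|y(s)\|>0$. As $S(T)=0$,
$$y(s+T)=\eps\int_0^Te^{c(T-t)}S(T-t)g(t)\,dt,\qquad\|g(t)\|\le C,\quad\|g(t)\|_{L^1}\le C\eps^{m-1}.$$
A sequence that is bounded in $L^2$ and tends to zero in $L^1$ tends weakly to zero in $L^2$. The compactness of $S(t)$ and dominated convergence therefore give $\|y(s+T)\|\le\eta(\eps)\eps$, with $\eta$ nondecreasing and $\eta(0+)=0$. Choose $\delta$ with $\eta(\delta)\le\frac12$. Then $\|y(nT)\|\le\|y_o\|\prod_{i=0}^{n-1}\eta(2^{-i}\delta)$, and the result follows.
\end{proof}

To obtain \eqref{ext} itself, we let the boundary condition depend on $f$ and on the interior state. For the rest of this section assume that
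\begin{equation}\label{F}
d\in\{2,3\},\qquad f=f(x,y)\in C^\infty(\overline\Omega\times\R),\qquad f(x,0)=f_y(x,0)=0.
\end{equation}
Fix $T>0$ and $c\in\R$, and put $\mathcal L=\partial_t-\Delta-c$. The state space is
$$\X=\{y\in H^2(\Omega):\ y=0\text{ on }\partial\Omega\setminus\Gamma\}=(H^2\cap H_0^1)\dotplus\mathbb H,$$
where $\mathbb H$ is the infinite-dimensional space of harmonic functions in $\X$.

We use the following standard consequence of the Carleman inequality, with the weight frozen near $t=0$ (see \cite{FI,FG}). There are $\kappa>0$, a continuous function $\varrho\ge e^{\kappa/(T-t)}$ on $[0,T)\times\overline{\widetilde\Omega}$, and a linear map $g\mapsto(w,v)$ such that
\begin{equation}\label{carl}
\begin{gathered}
\mathcal Lw=g+1_\omega v\ \text{ in }(0,T)\times\widetilde\Omega,\qquad w|_{\partial\widetilde\Omega}=0,\qquad w(0)=0,\\
\|\varrho w\|_{L^2}+\|v\|_{L^2}\le C\|\varrho g\|_{L^2}.
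\end{gathered}
\end{equation}
It is important below that the same weight appears on both sides. Define the Banach spaces
\begin{align*}
\mathcal G&=\{g\in C([0,T];H^1(\Omega)):\ \varrho g\in L^2((0,T)\times\Omega)\},\\
\mathcal W&=\{w\in\mathcal G\cap C([0,T];\X):\ w(0)=0\}.
\end{align*}
Their elements vanish at $t=T$. We extend them by zero outside $[0,T]$.

\begin{lemma}\label{T}
There is a bounded linear operator $\mathcal T:\mathcal G\to\mathcal W$ with $\mathcal L\mathcal Tg=g$ in $(0,T)\times\Omega$.
\end{lemma}

\begin{proof}
Extend $g$ by zero to $\widetilde\Omega$, take $w$ from \eqref{carl}, and set $\mathcal Tg=w|_\Omega$. By parabolic regularity, $w\in L^2(0,T;H^2(\widetilde\Omega))$. Choose $\eta$ with $\eta=0$ on $\omega$ and $1-\eta\in C_c^\infty(\widetilde\Omega\setminus\overline\Omega)$. Then
$$\mathcal L(\eta w)=g-2\nabla\eta\cdot\nabla w-w\Delta\eta.$$
The extension of $g$ lies in $C([0,T];H^{1/4}(\widetilde\Omega))$, and $H^{1/4}(\widetilde\Omega)$ is the domain of the power $1/8$ of the Dirichlet Laplacian. The other two terms lie in $L^2(0,T;H_0^1(\widetilde\Omega))$. For either kind of source, Duhamel's formula gives a function in $C([0,T];H^2\cap H_0^1(\widetilde\Omega))$, with the corresponding bound.
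\end{proof}

Let $H=H_0^1(\Omega)\times\mathbb H\times\R$ and $Z=L^2(0,T;H)$. Our target system is the translation semigroup
$$(U(t)z)(r)=z(r-t)\,1_{\{r>t\}},\qquad U(T)=0.$$
We say that a bounded operator $H\to\mathcal G$, $\xi\mapsto Q(\cdot)\xi$, is \emph{admissible} if $\mathcal L(Q(\cdot)\xi)=0$ for all $\xi$, and if the $H^1$-valued integral $J_Qz=\int_0^TQ(r)z(r)\,dr$ defines a bounded operator from $Z$ to $\X$.

\begin{lemma}\label{iso}
There is an admissible $Q$ such that $J_Q:Z\to\X$ is an isomorphism.
\end{lemma}

\begin{proof}
Let $\theta$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. For $\xi=(v,h,\alpha)\in H$ set
$$y_\xi(r)=e^{cr}(e^{r\Delta_D}v+h),\qquad Q_0(\cdot)\xi=\theta y_\xi-\mathcal T(\theta'y_\xi).$$
Expansion in Dirichlet eigenfunctions shows that $Q_0$ is admissible. We check that $J_0=J_{Q_0}$ is onto. Given $y=v+h\in\X$ and a small $\eps>0$, put
$$z(r)=1_{(0,\eps)}(r)\,e^{-cr}\Big(-2\Delta_D(I-e^{2\eps\Delta_D})^{-1}e^{r\Delta_D}v,\ \ \eps^{-1}h,\ \ 0\Big).$$
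The same expansion gives $\|z\|_Z\le C\eps^{-1/2}\|y\|_\X$, and hence $\|z\|_{L^1(0,T;H)}\le C\|y\|_\X$. The term $\theta y_\xi$ contributes exactly $y$ to $J_0z$. The map $\xi\mapsto\theta'y_\xi$ is compact from $H$ to $\mathcal G$, so $\|\mathcal T(\theta'y_\xi)(r)\|_\X\to0$ as $r\to0$, uniformly for $\|\xi\|_H\le1$. Thus $\|J_0z-y\|_\X\le\frac12\|y\|_\X$ for small $\eps$, and $J_0$ has a bounded right inverse $R$.

The kernel of $J_0$ is infinite-dimensional, because of the factor $\R$ in $H$. Let $(\xi_n)_{n\ge1}$ be an orthonormal basis of it. For a sequence $(g_n)_{n\ge1}$ in $\mathbb H$, orthonormal in $\X$, define
$$\ell_{2n-1}(z)=\la z-RJ_0z,\xi_n\ra_Z,\qquad\ell_{2n}(z)=\la J_0z,g_n\ra_\X,\qquad\bar Jz=J_0z+2\sum_n\ell_n(z)g_n.$$
Let $\mathcal M$ be the closed span of the $g_n$. Identify $z$ with $(J_0z,z-RJ_0z)$, written as $(y^\perp,\mu,\zeta)\in\mathcal M^\perp\oplus\mathcal M\oplus\ker J_0$. Then $\bar Jz=y^\perp+\mu+2W(\mu,\zeta)$, where $W:\mathcal M\oplus\ker J_0\to\mathcal M$ is unitary. The map $(\mu,\zeta)\mapsto\mu$ has norm $1$. So $\bar J$ is invertible, and $\|\bar J^{-1}\|\le C_0$ with $C_0$ independent of $(g_n)$.

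We now choose the $g_n$ successively. Fix $\eps_n>0$ with $4C_0\sum\eps_n<1$. The functional $\ell_n$ involves only vectors $g_i$ with $i<n$, so it is known at step $n$. Take $e_n\in C_c^\infty(0,T;H)$ with $\|\ell_n-\la\cdot,e_n\ra_Z\|\le\eps_n$, and set
$$Q_n(\cdot)\xi=\la\xi,e_n\ra_H\,g_n-\mathcal T\big(\la\xi,e_n'-ce_n\ra_H\,g_n\big).$$
This operator is admissible. By Rellich's theorem, there are unit vectors $g_n\in\mathbb H$, orthogonal to the previous ones, with arbitrarily small $H^1$ norm. By Lemma \ref{T}, we can therefore ensure that
$$\|Q_n\|_{H\to\mathcal G}\le\eps_n,\qquad\|J_{Q_n}-\ell_n(\cdot)g_n\|_{Z\to\X}\le2\eps_n.$$
Then $Q=Q_0+2\sum_{n\ge1}Q_n$ is admissible, and $\|J_Q-\bar J\|\le4\sum\eps_n<1/C_0$.
\end{proof}

\begin{theorem}\label{t3}
Assume \eqref{F}, and let $T>0$ and $c\in\R$. There is a $C^\infty$ diffeomorphism $\Phi$ from a ball $\mathcal O\subset Z$ centered at $0$ onto a neighborhood of $0$ in $\X$, with $\Phi(0)=0$, that has the following properties.
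\begin{itemize}
\item[(i)] For every $y_o\in\Phi(\mathcal O)$, the function
\begin{equation}\label{flow}
y(t)=\Phi\big(U(t)\Phi^{-1}(y_o)\big)
\end{equation}
belongs to $C([0,\infty);\X)$ and solves $y_t-\Delta y-cy=f(x,y)$. It satisfies $\|y(t)\|_{H^2}\le C\|y_o\|_{H^2}$, and $y(t)=0$ for $t\ge T$.
\item[(ii)] There are a neighborhood $\mathcal B$ of $0$ in $\X$ and a $C^\infty$ map $\mathcal K:\mathcal B\to H^{3/2}(\partial\Omega)$, with $\mathcal K(0)=0$ and with values vanishing outside $\Gamma$, such that the following holds. If $y_o\in\X$ satisfies the boundary condition
\begin{equation}\label{nbc}
\Delta y\in\mathcal B,\qquad\gamma y=\mathcal K(\Delta y),
\end{equation}
then $y_o\in\Phi(\mathcal O)$, and \eqref{flow} is the unique solution in $C^1([0,\infty);\X)$ that starts from $y_o$ and satisfies \eqref{nbc} at all times.
\end{itemize}
\end{theorem}

\begin{remark}
In the proof, $z(a)$ should be viewed as an impulse of age $a$, which must be extinguished by age $T$. Each impulse is steered by the equation linearized around the sum of the \emph{younger} impulses. These outlive it, so the steering never needs information that has left the state. This is why the resulting law is stationary.
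\end{remark}

\begin{proof}
Take $Q$ from Lemma \ref{iso}, and let $\mathbb W=L^2(0,T;\mathcal W)$. For $z\in Z$ and $w=(w_a)_{0<a<T}\in\mathbb W$ put
$$q_a=Q(\cdot)z(a)+w_a\in\mathcal G,\qquad Y_a(r)=\int_0^aq_\sigma(r-a+\sigma)\,d\sigma,\qquad a,r\in[0,T].$$
The linear map $(z,w)\mapsto Y$ is bounded from $Z\times\mathbb W$ to $C([0,T]^2;\X)$. For the part containing $w$, this follows from the definition of $\mathcal W$. The part containing $z$ is $J_Q$ applied to the restriction to $(0,T)$ of a translate of $z1_{(0,a)}$.

Consider the equation
\begin{equation}\label{fix}
w_a=\mathcal T\big(f_y(\cdot,Y_a)\,q_a\big)\qquad\text{for a.e. }a\in(0,T).
\end{equation}
Since $d\le3$, the map $Y\mapsto f_y(\cdot,Y)$ is smooth on $C([0,T]^2;H^2(\Omega))$, and $H^2$ functions are bounded multipliers of $L^2$ and of $H^1$. So the right-hand side of \eqref{fix} is a smooth map from $Z\times\mathbb W$ to $\mathbb W$. It vanishes at the origin together with its derivative. By the implicit function theorem, there are $r_1,r_2>0$ such that for $\|z\|_Z<r_1$ equation \eqref{fix} has exactly one solution $w[z]$ of norm less than $r_2$. This solution depends smoothly on $z$, and $\|w[z]\|_{\mathbb W}=O(\|z\|_Z^2)$. With $w=w[z]$, define
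$$\Phi(z)=Y_T(T)=\int_0^Tq_\sigma(\sigma)\,d\sigma.$$
Then $\Phi'(0)=J_Q$, so $\Phi$ is a bi-Lipschitz diffeomorphism on a small ball $\mathcal O$. This ball is invariant under $U$.

Replace $z(a)$ and $w_a$ by $z(a-t)1_{\{a>t\}}$ and $w_{a-t}1_{\{a>t\}}$. Then $q_a$ and $Y_a$ become $q_{a-t}1_{\{a>t\}}$ and $Y_{a-t}1_{\{a>t\}}$. Thus \eqref{fix} is preserved, and the norms do not increase. By uniqueness, the shifted family is $w[U(t)z]$. Consequently
$$y(t):=\Phi(U(t)z)=y_T(t),\qquad\text{where}\quad y_a(t)=\int_0^aq_\sigma(t+\sigma)\,d\sigma.$$
If $t+a\le T$, then $y_a(t)=Y_a(t+a)$. Moreover, $q_a$ is continuous on $[0,\infty)$ and vanishes from $T$ on. So \eqref{fix} gives, in distributions on $(0,\infty)\times\Omega$,
$$\mathcal L\big(q_a(t+a)\big)=f_y(\cdot,y_a(t))\,q_a(t+a)=\partial_a\big(f(\cdot,y_a(t))\big).$$
The chain rule applies because $a\mapsto y_a(t)$ is absolutely continuous in $L^2$ and bounded in $L^\infty$. Integrating over $a\in(0,T)$, we obtain $\mathcal Ly=f(\cdot,y)$. This proves (i).

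Let $N$ be the generator of $U$. Its spectrum is empty. For $z\in D(N)\cap\mathcal O$, the equation at $t=0$ reads
\begin{equation}\label{G}
\Delta\Phi(z)=\Phi'(z)Nz-c\Phi(z)-f(\cdot,\Phi(z))=:\Psi(z).
\end{equation}
The map $\Psi$ is smooth from $D(N)\cap\mathcal O$, with the graph norm, into $\X$, and $\Psi'(0)=J_Q(N-c)$ is an isomorphism. Hence $\Psi$ maps a small ball $\mathcal O_1\subset\mathcal O$ of $D(N)$, centered at $0$, diffeomorphically onto a neighborhood $\mathcal B$ of $0$. Define
$$\mathcal K=\gamma\circ\Phi\circ\Psi^{-1}.$$
Every element of $\Phi(\mathcal O_1)$ satisfies \eqref{nbc}. Conversely, if $y$ satisfies \eqref{nbc}, then $y$ and $\Phi(\Psi^{-1}(\Delta y))$ have the same Laplacian and the same trace, so they coincide. Thus \eqref{nbc} means exactly that $y\in\Phi(\mathcal O_1)$.

The ball $\mathcal O_1$ is invariant under $U$, which gives existence in (ii). If $y$ is any solution as in (ii), then $z=\Phi^{-1}(y)$ is of class $C^1$ in $Z$ and takes values in $\mathcal O_1$. By \eqref{G}, $\Phi'(z)z'=\Phi'(z)Nz$. Hence $z'=Nz$, and $z(t)=U(t)z(0)$.
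\end{proof}

\section{Other examples of nonlocal boundary conditions}

\noindent 1) \emph{The interval.} For $d=1$ the space $\mathcal H$ is finite-dimensional, and the conclusions above fail.

\begin{theorem}\label{t4}
Let $k\ge0$ be an integer, and let $S$ be a $C_0$-semigroup on a closed subspace of $H^k(0,\pi)$ whose orbits solve $y_t=y''+cy$ in distributions. If $\|S(t)y_o\|_{H^k}=O(e^{-\rho t})$ for every $\rho>0$, then $y_o=0$.
\end{theorem}

\begin{proof}
We complexify. The generator is $\mathbb Ay=y''+cy$, and its domain is a closed subspace of $H^{k+2}$. Put
$$e_1(s)=\cosh(x\sqrt{s-c}),\qquad e_2(s)=\frac{\sinh(x\sqrt{s-c})}{\sqrt{s-c}},$$
and let $v(s)$ solve $sv-v''-cv=y_o$, $v(0)=v'(0)=0$. These are entire $H^{k+2}$-valued functions of $s$, of order at most $1/2$. Fix $\mu$ in the resolvent set of $\mathbb A$. The span of $e_1(\mu)$ and $e_2(\mu)$ meets $D(\mathbb A)$ only at $0$. So there are continuous functionals $\ell_1,\ell_2$ on $H^{k+2}$ that vanish on $D(\mathbb A)$ and satisfy $\ell_i(e_j(\mu))=\delta_{ij}$.

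By assumption, the Laplace transform $\hat y$ of the orbit is entire, and it is bounded for $\operatorname{Re}s\ge0$. For large $\operatorname{Re}s$ we have $\hat y(s)=v(s)+a_1e_1(s)+a_2e_2(s)\in D(\mathbb A)$. Apply $\ell_1,\ell_2$ and Cramer's rule. It follows that, for each $\varphi\in L^2$, the entire function $\la\hat y(s),\varphi\ra$ is a quotient of two entire functions of order at most $1/2$. Hence it has order at most $1/2$. By the Phragm\'en--Lindel\"of theorem it is bounded for $\operatorname{Re}s\le0$ too, so it is constant. It tends to $0$ as $s\to+\infty$, and therefore $y_o=0$.
\end{proof}

With $k=0$, this covers every pair of Stieltjes boundary conditions in \cite{Mu} for which the linear equation is well posed in $L^2$. With $k=2$, it shows that Theorem \ref{t3}(i) is false for $d=1$: the semigroup $\Phi'(0)U(t)\Phi'(0)^{-1}$ would contradict Theorem \ref{t4}.

\medskip
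\noindent 2) \emph{A Volterra boundary problem.} The realization $\mathbb A$ of the Laplacian in Theorem \ref{t1} lies between the minimal and the maximal operator. It has a compact inverse and empty spectrum. Biyarov \cite{Bi1,Bi2} asked whether the Laplacian has a well-posed realization with these two properties, and he excluded it in wide classes defined by Schatten conditions.

\medskip
\noindent 3) \emph{Prescribed dynamics after time $T$.} Let $d\ge2$, and let $V$ be any $C_0$-semigroup with boundedly invertible generator on a separable Hilbert space $E$. Add the model $(E,V,0,0)$ to the initial model in the proof of Theorem \ref{t1}. The same construction gives a bounded operator $\Theta$, satisfying (i), for which the semigroup of \eqref{lin} with $c=0$ is similar to $V\oplus U$ with $U(T)=0$.

\section{Conclusions}

On a smooth bounded domain, a stationary linear boundary condition can extinguish all solutions of the heat equation in finite time if and only if $d\ge2$. In that case the time and the active part of the boundary can be arbitrarily small, and the condition need only involve the Cauchy data on that part. For $d=2,3$, smooth autonomous nonlinearities vanishing to second order can be included, for small data, by means of a smooth state-dependent condition. The laws are infinite-dimensional and are obtained by a limiting procedure, so they are not explicit. We do not know whether the solutions in Theorem \ref{t1} can be made smooth up to the boundary, or whether the law in Theorem \ref{t3} can be made to depend on the Cauchy data alone.

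\end{document}
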